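# A Short Convergence Proof for a Corrected Filter Method for MPECs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leyffer and Munson (2007) state that their filter method for mathematical programs with equilibrium constraints either fails in its restoration phase, stops at a B-stationary point, or has such a point as an accumulation point. We show that this theorem is false as stated. On a $C^\infty$ problem that satisfies all of its hypotheses, the iterates converge to a point with a feasible descent direction. We then add one step to the method, a repeated second-order correction of trial points that the filter blocks. For the corrected method we give a short proof of the full conclusion under the original hypotheses: bounded iterates, $C^2$ data, a piecewise Mangasarian–Fromovitz condition at feasible limit points, and a subproblem solver that explores the nearly active pieces. Under these hypotheses, an infinite run of the original method still has an accumulation point that is B-stationary or M-stationary.

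**Keywords:** Complementarity Constraints, B-Stationarity, Filter Methods, Second-Order Correction.

**AMS-MSC:** 90C33, 90C55

## 1 Introduction

We consider the mathematical program with equilibrium constraints (MPEC)

$$
\underset{z=(x,y)}{\text{minimize}}\ f(z)\quad\text{subject to}\quad c(z)\ge 0,\quad 0\le y\perp F(z)\ge 0, \tag{1.1}
$$

where $z\in\mathbb R^n$, $y\in\mathbb R^q$, and $f,c,F$ are continuously differentiable. The sequential LPEC (SLPEC) filter method of Leyffer and Munson (2007) takes its steps from the linearized problem

$$
\text{LPEC}(z,\rho)\quad
\begin{cases}
\underset{d}{\text{minimize}} & g(z)^Td\\
\text{subject to} & c(z)+\nabla c(z)^Td\ge0,\\
&0\le y+d_y\perp F(z)+\nabla F(z)^Td\ge 0,\\
&\|d\|\le\rho,
\end{cases}
$$

where $g=\nabla f$. It aims at points of the following kind.

**Definition 1.1.** *A feasible point $z^*$ is* B-stationary *if $d=0$ solves LPEC$(z^*,\rho)$ for some $\rho>0$.*

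This is the form used in Proposition 4.1 and Theorem 4.1 of Leyffer and Munson. That theorem asserts global convergence to B-stationary points. Its proof adapts arguments of Fletcher et al. (2002) and Chin and Fletcher (2003), a pattern that Kiessling et al. (2024) also follow for funnel methods.

Later work reaches B-stationarity with other algorithms. Kirches et al. (2022) treat bound-constrained problems, where all iterates are feasible and no filter is needed. Nurkanović and Leyffer (2025) solve a sequence of nonlinear programs on pieces of the feasible set. The property is known to be delicate. Fukushima and Tseng (2007) had to modify an active-set method whose analysis gave only M-stationarity, and Birgin and Martínez (2026) exhibit failures of augmented Lagrangian methods.

**The theorem of Leyffer and Munson cannot be proved as stated, because it is false.** We give a counterexample, and then prove the same conclusion, under the same assumptions, for the method with one added step. The step is borrowed from the repeated second-order corrections of Fletcher and Leyffer (2002). Our proof is simpler than the established pattern in three respects:

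- One separating hyperplane replaces the generalized inverse, the projected interior direction, and the separate estimates for active and inactive constraints.
- One fixed trust-region radius replaces a range of radii that depends on the iterate and the filter.
- One counting argument replaces the case distinction between finitely and infinitely many filter updates.

We use no lemma from the papers cited above.

Section 2 recalls the method and gives the counterexample. Section 3 states the corrected algorithm, and Section 4 proves its convergence. Section 5 shows what remains true without the correction.

**Notation.** An unmarked norm is the $\ell_\infty$-norm, and distances are measured in it. Iterates carry superscripts, as in $z^{(k)}$.

## 2 Motivation

### 2.1 The Method of Leyffer and Munson

Constraint violation is measured by

$$
h_c(z)=\|\min(c(z),0)\|,\qquad h_F(z)=\|\min(y,F(z))\|,\qquad h=\max(h_c,h_F).
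$$

(The original definition of $h_c$ has an evident sign misprint.) Fix constants $0<\gamma\le\sigma<1$, $\delta>0$, and $0<\underline\rho\le\overline\rho$. A point $v$ is *acceptable to* a point $z$ if

$$
f(v)\le f(z)-\gamma h(z),\quad\text{or}\quad h_c(v)\le h_c(z)-\gamma h(z),\quad\text{or}\quad h_F(v)\le h_F(z)-\gamma h(z). \tag{2.1}
$$

The *filter* is an initially empty list of earlier iterates. A point is acceptable to the filter if it is acceptable to every entry. An entry may be deleted when a new entry *dominates* it, that is, has smaller values of $f$, $h_c$, and $h_F$.

> **SLPEC Algorithm, iteration $k$.** Put $z=z^{(k)}$ and choose $\rho\in[\underline\rho,\overline\rho]$.
>
> 1. Solve LPEC$(z,\rho)$. If it is found inconsistent, add $z$ to the filter, ask a restoration phase for a point $z^{(k+1)}$ acceptable to the filter, and end the iteration.
> 2. Let $d$ be the step and $\Delta l=-g(z)^Td$. If $h(z)=0$ and $\Delta l=0$, so that the zero step is also a solution, stop. Otherwise put $v=z+d$.
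> 3. If $v$ is acceptable to the filter and to $z$:
>    - (a) if $\Delta l<\delta h(z)^2$, add $z$ to the filter and set $z^{(k+1)}=v$;
>    - (b) if $\Delta l\ge\delta h(z)^2$ and $f(z)-f(v)\ge\sigma\Delta l$, set $z^{(k+1)}=v$.
> 4. If $z^{(k+1)}$ has not been set, halve $\rho$ and return to Step 1.

We call an iteration *f-type* if it ends in Step 3(b), and *h-type* if it adds $z$ to the filter in Step 1 or Step 3(a).

### 2.2 A Counterexample for SLPEC

For $k\ge0$ put

$$
s_k=2^{-k},\qquad a_k=2^{-k^2},\qquad b_k=4^{-(k+1)^2},
$$

so that $64b_{k+1}\le b_k\le s_k/2$. Let $B$ be a $C^\infty$ function that is supported in $[3/4,5/4]$ and equals $1$ near $1$. Define

$$
\varphi(y)=-\sum_{k\ge0}a_kB(y/s_k),\qquad
\psi(y)=\sum_{k\ge0}2b_{k+1}\,(y/s_k-1)\,B(y/s_k).
$$

In both series the $i$th derivative of the $k$th term is $O(2^{ik-k^2})$, so $\varphi$ and $\psi$ are $C^\infty$. They vanish for $y\le0$. The terms have disjoint supports, which gives

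$$
\varphi(s_k)=-a_k,\qquad \varphi'(s_k)=0,\qquad \psi(s_k)=0,\qquad \psi'(s_k)=2b_{k+1}/s_k .
$$

Consider the problem

$$
\underset{x_1,x_2,y}{\text{minimize}}\ \ x_2-x_1+\varphi(y)\quad\text{subject to}\quad x_2-x_1^2-\psi(y)\ge0,\quad 0\le y\perp x_1\ge0. \tag{2.2}
$$

The origin is feasible, and the gradients of $c$, $y$, and $F=x_1$ are linearly independent there. It is not B-stationary, because $(\rho,0,0)$ is feasible for LPEC$(0,\rho)$ and has objective value $-\rho$.

**Proposition 2.1.** *Apply the SLPEC Algorithm to (2.2) from $z^{(0)}=(0,-b_0,s_0)$, with $\gamma\le63/64$. Start every iteration with $\rho=1/2$, and solve every LPEC globally. Then the restoration phase is never called, every iteration is h-type, and*

$$
z^{(k)}=(0,-b_k,s_k)\longrightarrow 0 .
$$

**Proof.** Suppose that iteration $k$ starts at $(0,-b_k,s_k)$ and that the filter holds $z^{(l)}=(0,-b_l,s_l)$ for all $l<k$. At $z^{(l)}$ we have

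$$
(f,h_c,h_F)=(-a_l-b_l,\ b_l,\ 0).
$$

The subproblem is to minimize $d_2-d_1$ subject to

$$
d_2\ge b_k+2b_{k+1}d_y/s_k,\qquad 0\le s_k+d_y\perp d_1\ge0,\qquad \|d\|\le\rho .
$$

First let $\rho=2^{-j}$ with $1\le j\le k$. The unique solution is $d=(\rho,\ b_k-2b_{k+1},\ -s_k)$, which both maximizes $d_1$ and minimizes $d_2$. The trial point $v=(\rho,-2b_{k+1},0)$ satisfies

$$
f(v)>-2\rho,\qquad h_c(v)>\rho^2,\qquad h_F(v)=0 .
$$

Let $l=\lfloor\sqrt{j-1}\rfloor<k$. Since $l^2+1\le j\le(l+1)^2$, we have $a_l\ge2\rho$ and $b_l\le\rho^2$. All three inequalities in (2.1) therefore fail for the entry $z^{(l)}$, and $\rho$ is halved.

The algorithm thus arrives at $\rho=s_k/2$. Now $s_k+d_y>0$ forces $d_1=0$, and the unique solution is $d=(0,\ b_k-b_{k+1},\ -s_k/2)$. The trial point $(0,-b_{k+1},s_{k+1})$ is acceptable to the filter and to $z^{(k)}$, because $b_{k+1}\le(1-\gamma)b_l$ for all $l\le k$. Since $\Delta l=b_{k+1}-b_k<0$, Step 3(a) accepts it. No entry is deleted, because $f(z^{(l)})$ increases with $l$. □

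This run satisfies all four assumptions of Leyffer and Munson, which we recall in Section 4.2. None of the three outcomes of their Theorem 4.1 occurs.

### 2.3 The Source of the Failure

The proof of their Lemma 4.2 claims, just before (4.11), that a step of length $O(h(z))$ satisfies the linearized equality constraints. That estimate holds for the piece of the feasible set nearest to $z$, but the descent direction may belong to another piece. In the example, the descent piece $y=0$ is at distance $s_k$, while $h(z^{(k)})=b_k$ is far smaller.

A step that reaches the descent piece creates a violation of order $\rho^2$, and old filter entries block it. Removing this violation would cost only $O(\rho^2)$ in the objective, against a gain of order $\rho$. This suggests the repair.

## 3 Algorithm Statement

### 3.1 Definitions and Notation

Let $G(z)=(c(z),y,F(z))$, and let $J(z)$ be its Jacobian. Each *piece* $P\subseteq\{1,\dots,q\}$ defines a closed convex cone

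$$
K_P=\{w=(w^c,w^y,w^F)\ge0:\ w^y_j=0\text{ for }j\in P,\ \ w^F_j=0\text{ for }j\notin P\}.
$$

With $K=\bigcup_PK_P$, the constraints of (1.1) read $G(z)\in K$. Put $h_P(z)=\operatorname{dist}(G(z),K_P)$. Checking each general constraint and each complementary pair separately gives

$$
h(z)=\operatorname{dist}(G(z),K)=\min_Ph_P(z).
$$

A piece is *nearest* to $z$ if $h_P(z)=h(z)$, and *active* at $z$ if $h_P(z)=0$. The feasible set of LPEC$(z,\rho)$ is the union of the feasible sets of the linear programs

$$
\text{LP}_P(z,\rho):\qquad \underset{d}{\text{minimize}}\ g(z)^Td\quad\text{subject to}\quad G(z)+J(z)d\in K_P,\quad\|d\|\le\rho .
$$

### 3.2 A Corrected SLPEC-Filter Algorithm

The *corrected algorithm* is the SLPEC Algorithm with the following step inserted between Steps 2 and 3.

> **Step 2′.** If $\Delta l\ge\delta h(z)^2$, repeat the following while $v$ is not acceptable to the filter.
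>
> - Choose a piece $Q$ nearest to $v$, and find $p$ of least norm with $G(v)+J(v)p\in K_Q$.
> - If there is no such $p$, or if $h(v+p)>h(v)/2$, leave the loop. Otherwise replace $v$ by $v+p$.

Each correction solves one linear program. The value of $\Delta l$, the filter, the acceptance tests, and the restoration phase are unchanged.

## 4 Convergence Proof for the Corrected Method

### 4.1 Preliminaries

Let $P$ be active at $z^*$. We call $z^*$ *stationary for $P$* if $d=0$ solves LP$_P(z^*,\rho)$. By convexity this does not depend on $\rho>0$. The programs of inactive pieces are infeasible for small $\rho$. Hence a feasible point is B-stationary exactly when it is stationary for every active piece.

Let $K_P^*=\{\lambda:\lambda^Tw\ge0\text{ for all }w\in K_P\}$. The Fritz John conditions for $P$ are

$$
\lambda_0g(z^*)=J(z^*)^T\lambda,\qquad \lambda^TG(z^*)=0,\qquad 0\ne(\lambda_0,\lambda)\in\mathbb R_+\times K_P^*. \tag{4.1}
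$$

If they hold with $\lambda_0>0$, then $z^*$ is stationary for $P$, since every feasible $d$ satisfies

$$
\lambda_0g(z^*)^Td=\lambda^T\big(G(z^*)+J(z^*)d\big)\ge0 .
$$

**Definition 4.1.** *The* MPEC-MFCQ *holds at a feasible point $z^*$ if, for every active piece $P$, (4.1) has no solution with $\lambda_0=0$.*

This is the standard dual form of the Mangasarian–Fromovitz constraint qualification for each system $G(z)\in K_P$. It is therefore equivalent to Definition 4.1 of Leyffer and Munson.

### 4.2 Assumptions

We keep the four original assumptions.

**Assumption 4.1.** *All iterates lie in a compact set $Z$.*

**Assumption 4.2.** *The functions $f$, $c$, and $F$ are $C^2$ on an open neighborhood of $Z$.*

**Assumption 4.3.** *The MPEC-MFCQ holds at every feasible accumulation point of the iterates.*

**Assumption 4.4.** *There is $\epsilon_0>0$ such that the LPEC solver explores every piece with $h_P(z)\le\epsilon_0$. That is, if LP$_P(z,\rho)$ is feasible for such a piece, the solver returns a step whose objective value is at most the optimal value of LP$_P(z,\rho)$. Every returned step is feasible for LPEC$(z,\rho)$.*

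Assumption 4.4 makes precise the original requirement that all $\epsilon$-active partitions be explored. Global solution of the LPEC satisfies it but is not required.

### 4.3 Main Convergence Result

**Theorem 4.1.** *Under Assumptions 4.1–4.4, exactly one of the following occurs for the corrected algorithm.*

**O1** *It stops at a B-stationary iterate.*

**O2** *It produces infinitely many iterates, and they have a feasible, B-stationary accumulation point.*

**O3** *A call of the restoration phase does not return a point acceptable to the filter.*

**Outline of Convergence Proof.** Lemma 4.1 supplies both descent steps and short corrections. Lemma 4.2 deduces that every iteration near a feasible nonstationary point lowers $f$ by a fixed amount, whatever the filter contains. Lemma 4.3 shows that the inner loop is finite. A counting argument then gives the theorem.

### 4.4 Proof of the Main Result

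We first record two elementary facts. Let $\tau_k$ be the least value of $h$ in the filter at the start of iteration $k$, with $\tau_k=\infty$ for an empty filter. At a feasible iterate, Assumption 4.4 yields a step with $\Delta l\ge0$, so the iteration is not h-type. Thus $\tau_k>0$. Since $h$ equals $h_c$ or $h_F$ at each entry, (2.1) shows that

$$
h(v)\le(1-\gamma)\tau_k\quad\Longrightarrow\quad v\text{ is acceptable to the filter.} \tag{4.2}
$$

In particular, the loop in Step 2′ is finite, because each correction at least halves $h(v)$.

Next, by Taylor's theorem, each point of $Z$ is the center of a ball $U$ with a constant $M>0$ such that $f$ is $M$-Lipschitz on $U$ and

$$
h(z+d)\le M\|d\|^2,\qquad f(z)-f(z+d)\ge-g(z)^Td-M\|d\|^2 \tag{4.3}
$$

whenever $z,z+d\in U$ and $G(z)+J(z)d\in K$.

The first lemma is a stability result of the kind due to Robinson (1975). We prove it directly.

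**Lemma 4.1.** *Let the MPEC-MFCQ hold at a feasible point $z^*$, and let $P$ be active there. There is $\epsilon>0$ such that the following hold for all $z$ near $z^*$ and all $r\in(0,1]$ with $h_P(z)\le\epsilon r$.*

*(a) LP$_P(z,r)$ is feasible.*

*(b) If $z^*$ is not stationary for $P$, then LP$_P(z,r)$ has a feasible point with $-g(z)^Td\ge\epsilon r-h_P(z)$.*

**Proof.** We prove (b) first. Let $w$ be a point of $K_P$ nearest to $G(z)$, so that $w\to G(z^*)$ as $z\to z^*$. On the compact set

$$
\Lambda=\{(\lambda_0,\lambda)\in\mathbb R_+\times K_P^*:\ \lambda_0+\|\lambda\|_1=1\}
$$

consider the sum of two nonnegative terms

$$
\omega=\|J(z)^T\lambda-\lambda_0g(z)\|_1+\lambda^Tw .
$$

At $z=z^*$ it has no zero, because (4.1) has no solution, either with $\lambda_0=0$ or with $\lambda_0>0$. Hence there is $\epsilon>0$ with $\omega\ge\epsilon$ on $\Lambda$ for all $z$ near $z^*$.

Put $t=\epsilon r-h_P(z)\ge0$. If (b) fails, the compact convex set

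$$
\{(-g(z)^Td-t,\ G(z)+J(z)d):\ \|d\|\le r\}
$$

misses the closed convex cone $\mathbb R_+\times K_P$. By separation, some $(\lambda_0,\lambda)\in\Lambda$ has a negative inner product with every point of this set. We maximize over $d$ and use $\lambda^TG(z)\ge\lambda^Tw-h_P(z)$ and $r\le1$ to obtain

$$
0>r\|J(z)^T\lambda-\lambda_0g(z)\|_1+\lambda^TG(z)-\lambda_0t\ \ge\ r\omega-h_P(z)-t\ \ge\ 0,
$$

a contradiction. For (a), omit the first coordinate and repeat the argument with $\lambda_0=0$. The positivity of $\omega$ then needs only the MPEC-MFCQ. □

The next lemma works with one fixed radius, which is possible because $\rho$ is reset in every iteration. Kirches et al. (2022) exploit the reset in a similar way for feasible iterates.

**Lemma 4.2.** *Let Assumptions 4.2 and 4.4 hold. Let $z^*\in Z$ be a feasible point that satisfies the MPEC-MFCQ and is not B-stationary. Then there are $\eta>0$ and a neighborhood $\mathcal N$ of $z^*$ such that every iteration of the corrected algorithm that starts in $\mathcal N$ is f-type and lowers $f$ by at least $\eta$.*

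**Proof.** Choose $\epsilon$, $M$, and a ball $U$ about $z^*$ on which (4.3) holds and Lemma 4.1 applies to all pieces active at $z^*$. Shrink $U$ so that, for $v\in U$, every piece nearest to $v$ is active at $z^*$ and

$$
h(v)\le\min\{\epsilon,\ \epsilon^2/(2M)\}.
$$

Fix $r\in(0,\min\{1,\underline\rho\}]$ and put $t=\epsilon r/2$. We take $r$ so small that $U$ has radius at least $4r$ and

$$
t\le\min\{\epsilon_0,1/\delta\},\qquad 8Mr^2/\epsilon\le r,\qquad 4Mr^2+8M^2r^2/\epsilon\le(1-\sigma)t. \tag{4.4}
$$

Let $P$ be an active piece for which $z^*$ is not stationary, and define

$$
\mathcal N=\{z:\ \|z-z^*\|\le r,\ h_P(z)\le t\},\qquad \eta=\sigma t .
$$

Consider an iteration that starts at $z\in\mathcal N$, so that $h(z)\le t$. By Lemma 4.1(b) and Assumption 4.4, every radius $\rho\ge r$ yields a step with

$$
\Delta l\ge t\ge\delta h(z)^2 .
$$

At such radii the iteration can end only in Step 3(b), and then $f$ falls by at least $\eta$. Unless the iteration ends earlier, halving produces a radius $\rho\in[r,2r)$. It suffices to show that the step $d$ for this radius is accepted.

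The trial point $v_0=z+d$ lies within $3r$ of $z^*$, and $h(v_0)\le4Mr^2$ by (4.3). As long as $v_i$ is not acceptable to the filter, Lemma 4.1(a) with radius $h(v_i)/\epsilon$ shows that the correction $p_i$ exists. With $v_{i+1}=v_i+p_i$ we obtain inductively

$$
\|p_i\|\le\frac{h(v_i)}\epsilon,\qquad
\sum_{j\le i}\|p_j\|\le\frac{8Mr^2}\epsilon\le r,\qquad
h(v_{i+1})\le\frac{Mh(v_i)^2}{\epsilon^2}\le\frac{h(v_i)}2 .
$$

The second bound is a geometric sum. It keeps $v_{i+1}$ in $U$, so that (4.3) gives the third.

Step 2′ therefore ends at a point $v$ that is acceptable to the filter and satisfies $\|v-v_0\|\le8Mr^2/\epsilon$. By (4.3), the Lipschitz bound, and (4.4),

$$
f(z)-f(v)\ \ge\ \Delta l-4Mr^2-8M^2r^2/\epsilon\ \ge\ \sigma\Delta l\ \ge\ \gamma h(z).
$$

Hence $v$ is also acceptable to $z$, and Step 3(b) accepts it. □

**Lemma 4.3.** *Under Assumptions 4.1, 4.2, and 4.4, each iteration halves $\rho$ only finitely often, with or without Step 2′.*

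**Proof.** Suppose that $\rho\to0$ at $z=z^{(k)}$. Every LPEC is then consistent, so $G(z)$ is a limit of points of $K$, and $z$ is feasible.

For small $\rho$, the inactive pieces are infeasible and the inequalities that are strict at $z$ cannot bind. The feasible sets of the remaining programs scale with $\rho$. Assumption 4.4 thus gives $\Delta l=\chi\rho$ with a constant $\chi\ge0$.

If $\chi=0$, the algorithm stops in Step 2. If $\chi>0$, then for small $\rho$ (4.3) gives

$$
h(z+d)\le(1-\gamma)\tau_k,\qquad f(z)-f(z+d)\ge\sigma\Delta l>0=\gamma h(z).
$$

By (4.2), Step 3(b) accepts $z+d$ without correction. Both cases contradict $\rho\to0$. □

It remains to count iterations. The packing argument for filter entries is familiar from Gould et al. (2004). Separating a local decrease estimate from the filter logic follows Gonzaga et al. (2003).

**Proof of Theorem 4.1.** If the algorithm stops in Step 2, the iterate is feasible and, by Assumption 4.4, stationary for every active piece. This is O1. If neither O1 nor O3 occurs, Lemma 4.3 shows that there are infinitely many iterates.

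Call iteration $k$ *$\theta$-weak* if $h(z^{(k)})<\theta$ and it is not an f-type iteration that lowers $f$ by $\theta$ or more. We claim that, for each $\theta>0$, infinitely many iterations are $\theta$-weak.

Otherwise, from some index on, every h-type iteration has $h\ge\theta$, and every f-type iteration lowers $f$ by at least $\min\{\theta,\sigma\delta\theta^2\}$. Let $l<k$ be two of these h-type iterations. Then $z^{(k)}$ is acceptable to $z^{(l)}$, or to a later entry that dominates $z^{(l)}$. By (2.1), the triples $(f,h_c,h_F)$ of $z^{(k)}$ and $z^{(l)}$ are at least $\gamma\theta$ apart. These triples lie in a bounded subset of $\mathbb R^3$, so there are only finitely many h-type iterations. But then $f(z^{(k)})\to-\infty$, which is impossible on $Z$. This proves the claim.

Choose $k_1<k_2<\cdots$ such that iteration $k_i$ is $(1/i)$-weak, and let $z^*$ be an accumulation point of $z^{(k_i)}$. Then $z^*$ is feasible and satisfies the MPEC-MFCQ. If it were not B-stationary, Lemma 4.2 would show that infinitely many of the iterations $k_i$ are f-type and lower $f$ by at least a fixed $\eta>0$. This contradicts their choice, so O2 holds. □

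## 5 Convergence without the Correction

We now return to the original algorithm. A feasible point $z^*$ is *M-stationary* if $g(z^*)=J(z^*)^T\lambda$ for some $\lambda=(\lambda^c,\lambda^y,\lambda^F)$ that satisfies, with $w=G(z^*)$,

$$
\lambda^c\ge0,\qquad \lambda_iw_i=0\ \text{ for all }i,\qquad
\big(\lambda^y_j\lambda^F_j=0\ \text{ or }\ \lambda^y_j,\lambda^F_j>0\big)\ \text{ for all }j. \tag{5.1}
$$

The sequence $\tau_k$ is nonincreasing, so the next theorem covers every infinite run.

**Theorem 5.1.** *Let Assumptions 4.1–4.4 hold for the original SLPEC Algorithm, and suppose that neither O1 nor O3 occurs. Then there are infinitely many iterates, and the following hold.*

*(a) If $c$ and $F$ are affine, or if $\inf_k\tau_k>0$, then O2 holds. The latter condition is met when only finitely many iterations are h-type.*

*(b) If $\tau_k\to0$, there is a feasible, M-stationary accumulation point $z^*$. It is B-stationary if $y^*_j+F_j(z^*)>0$ for all $j$.*

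**Proof.** The run is infinite by Lemma 4.3.

(a) The proof of Theorem 4.1 used Step 2′ only in Lemma 4.2, to make $z+d$ acceptable to the filter for $\rho\in[r,2r)$. With affine constraints this is automatic, because $h(z+d)=0$. If $\inf_k\tau_k>0$, it follows from (4.2) once we also require $4Mr^2\le(1-\gamma)\inf_k\tau_k$.

(b) Infinitely many $k$ satisfy $\tau_{k+1}<\tau_k$. These iterations are h-type, with $0<h(z^{(k)})=\tau_{k+1}\to0$. Pass to a subsequence of them on which $z^{(k)}\to z^*$. Then $z^*$ is feasible. Take $M$ from (4.3) at $z^*$, and for large $k$ in the subsequence write

$$
z=z^{(k)},\qquad \theta=h(z),\qquad r=\sqrt{(1-\sigma)\theta/(4M)} .
$$

We claim that, if $P$ is active at $z^*$, no feasible point of LP$_P(z,r)$ has $-g(z)^Td\ge\theta$. Otherwise Assumption 4.4 gives $\Delta l\ge\theta\ge\delta\theta^2$ for all $\rho\ge r$. For the step at $\rho\in[r,2r)$, (4.3) then gives

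$$
h(z+d)\le(1-\sigma)\theta\le(1-\gamma)\tau_k,\qquad f(z)-f(z+d)\ge\sigma\Delta l\ge\gamma\theta .
$$

The iteration would be f-type, and the claim follows.

We extract multipliers by a standard penalization from variational analysis; see Mordukhovich (2006). Let $(d,w_0,w)$ minimize the coercive function

$$
\big\|\big(w_0+g(z)^Td+\theta,\ \ w-G(z)-J(z)d\big)\big\|_2+\theta^{1/4}\|d\|_2
$$

over $\mathbb R^n\times\mathbb R_+\times K$. Taking $d=0$, $w_0=0$, and $w$ nearest to $G(z)$ shows that the minimum is $O(\theta)$. Hence $\|d\|=O(\theta^{3/4})$ and $w\to G(z^*)$. For large $k$, therefore, $\|d\|\le r$ and every piece $P$ with $w\in K_P$ is active at $z^*$.

By the claim, the vector inside the first norm is nonzero. Let $(\lambda_0,\lambda)$ be this vector divided by its Euclidean length. Minimality in $d$ gives

$$
\|\lambda_0g(z)-J(z)^T\lambda\|_2\le\theta^{1/4}.
$$

Minimality in $(w_0,w)$ gives $\lambda_0\ge0$ and (5.1). Indeed, $w_0$ and the components of $w^c$ can be increased, any positive component can be moved both ways, and either member of a pair $w^y_j=w^F_j=0$ can be increased.

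The conditions (5.1) are closed. Along a further subsequence we thus obtain a unit vector $(\lambda_0,\lambda)$ with $\lambda_0\ge0$ and $\lambda_0g(z^*)=J(z^*)^T\lambda$, for which (5.1) holds at $w=G(z^*)$.

Put $P=\{j:\ y_j^*=0,\ \lambda^F_j\ge0\}$. If $j\notin P$, then $y_j^*>0$ or $\lambda^F_j<0$, and in either case $F_j(z^*)=0$ and $\lambda^y_j=0$. So $P$ is active and (4.1) holds. The MPEC-MFCQ forces $\lambda_0>0$. Hence $z^*$ is M-stationary, and it is stationary for $P$. Under strict complementarity $P$ is the only active piece, so $z^*$ is B-stationary. □

Strict complementarity cannot be dropped from the last assertion. In Proposition 2.1 we have $\tau_k\to0$, and the limit is M-stationary with $(\lambda^c,\lambda^y,\lambda^F)=(1,0,-1)$, but it is not B-stationary.

## 6 Conclusions

The original SLPEC method can converge to a point that is not B-stationary, because the filter can block every step onto a descent piece. Correcting blocked trial points restores the full conclusion under the original assumptions. It also makes the local decrease independent of the filter, which is why the proof becomes short.

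Our counterexample is smooth but not analytic. We leave open whether the original method can fail in the same way on analytic data.
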